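# Minimax Regret of Decentralized Online Convex Optimization with Compressed Communication over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed gossip methods transmit the difference between a local vector and a copy that the neighbors built in earlier rounds. They rely on the neighbors staying the same, and the optimal regret bounds for decentralized online convex optimization (D-OCO) with compression assume a fixed network. This paper determines the minimax regret, up to logarithmic factors, when the network changes. Consider $n$ learners, $T$ rounds, a compression ratio $\omega$, and a network whose backbone has spectral gap $\rho$ and is replaced $S$ times at unknown moments. We achieve regret

$$\tilde O\left(n\sqrt{\frac{T}{\omega\sqrt\rho}+\frac{\min\{S,\omega T\}}{\omega^2\rho}}\right)$$

for convex losses, and prove a matching lower bound when $1/n\le\rho\le 1/\mathrm{polylog}(nT)$. We also settle the strongly convex case in this range. Network changes can thus square the price of compression, from $\omega^{-1/2}$ to $\omega^{-1}$.

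The upper bound rests on two new consensus algorithms. The first needs $\tilde O(\omega^{-1}\rho^{-1})$ rounds for any contractive compressor, even if no two learners ever meet twice. We prove that no linear scheme, including Choco-Gossip, can do this. The second withstands $s$ replacements in $\tilde O(\omega^{-1}\sqrt{(s+1)/\rho})$ rounds.

## 1 Introduction

In D-OCO, each learner $i\in[n]$ plays $x_i(t)\in\mathcal K\subseteq\mathbb R^d$ in round $t$, receives a local convex loss $f_{t,i}$, and sends one message to its neighbors. Its performance is measured on the sum of all local losses:

$$R_{T,i}=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(x_i(t))-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(x).$$

We study the case where every message passes through a compressor with ratio $\omega\in(0,1]$.

Zhou et al. (2026) observed that follow-the-regularized-leader (FTRL) reduces this problem to average consensus on the dual variables, which they solve with Choco-Gossip (Koloskova et al., 2019). Yang et al. (2026b) then accelerated the consensus step and obtained the optimal regret $\tilde O(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$, where $\rho$ is the spectral gap of the gossip matrix $A$. Throughout this paper, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors in $n$, $T$, $1/\rho$ and any accuracy parameters. They hide no dependence on $d$ or $\omega$.

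Both results need a fixed network, and the consensus lemma of Zhou et al. (2026) shows why. It requires learner $i$ to hold the vector $\sum_jA_{ij}\hat z_j$, where $\hat z_j$ is the sum of everything that learner $j$ has ever sent. A new neighbor has missed those messages. Catching up takes about $1/\omega$ rounds, and by then the link may be gone. It is therefore unclear whether a general compressor can be used at all when links are short-lived, and what occasional changes should cost.

We answer both questions. Suppose that the horizon splits into $S+1$ unknown intervals, and that the links persisting through each interval have spectral gap at least $\rho$. A fixed network has $S=0$, and an arbitrary sequence of networks with gap $\rho$ has $S=T-1$. Define

$$\Phi=\frac{T}{\omega\sqrt\rho}+\frac{\min\{S,\omega T\}}{\omega^2\rho},\qquad \tau_S=\frac1\omega\min\left\{\sqrt{\frac{S+1}{\rho}},\frac1\rho\right\}. \tag{1}$$

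We obtain regret $\tilde O(n\sqrt\Phi)$ for convex losses and $\tilde O(n\tau_S)$ for strongly convex losses. Both bounds are tight whenever they are nontrivial and $1/n\le\rho\le1/\mathrm{polylog}(nT)$. Table 1 lists the three regimes for convex losses. When $\sqrt\rho\,T\le S\le\omega T$, compression multiplies the minimax regret by $\omega^{-1}$, the square of its effect on a fixed network.

**Table 1.** Regret for convex losses.

| Network | Reference | Regret |
|---|---|---|
| Fixed | Zhou et al. (2026) | $\tilde O(\omega^{-1/2}\rho^{-1}n\sqrt T)$ |
| Fixed | Yang et al. (2026b) | $\tilde O(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$ |
| $S\le\omega\sqrt\rho\,T$ | Theorems 3.9 and 3.10 | $\tilde\Theta(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$ |
| $\omega\sqrt\rho\,T\le S\le\omega T$ | Theorems 3.9 and 3.10 | $\tilde\Theta(\omega^{-1}\rho^{-1/2}n\sqrt S)$ |
| $S\ge\omega T$ | Theorems 3.9 and 3.10 | $\tilde\Theta(\omega^{-1/2}\rho^{-1/2}n\sqrt T)$ |

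Three results on consensus support these bounds.

- **Linear schemes fail.** On changing expanders, they need $\Omega(\min\{\sqrt n,\omega^{-1}\varepsilon^{-2}\})$ rounds to reach a small error $\varepsilon$ (Theorem 3.4).
- **A nonlinear scheme succeeds.** Anchor-Gossip replaces the copies held by neighbors with one reference point shared by the whole network. An error-correcting code keeps that point identical at all learners (Theorem 3.7).
- **Acceleration degrades slowly.** Wave-Gossip cannot increase the disagreement when links fail. It pays a factor $\sqrt{s+1}$ for $s$ changes, whereas restarting after each change would pay $s+1$ (Theorem 3.8). To our knowledge, this is new even without compression.

## 2 Related work

### 2.1 Compressed communication

Wan et al. (2024) established nearly optimal regret for D-OCO with exact communication. Tu et al. (2022) gave regret bounds under compression. Yang et al. (2026a) improved them and proved lower bounds using a compressor that drops messages at random. We use the same compressor in our lower bounds. The closest results to ours are those of Zhou et al. (2026) and Yang et al. (2026b). All of these works assume a fixed network.

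We use the repeated compression of Huang et al. (2022). Our way of removing the bias of a compressor is related to the induced compressor of Horváth and Richtárik (2021) and the multilevel estimator of Zukerman et al. (2025). For coordinatewise quantizers, Lu and De Sa (2020) avoid storing copies by using modular arithmetic.

### 2.2 Time-varying networks

With exact communication, Kovalev et al. (2021) showed that arbitrary changes rule out acceleration, so that $\rho^{-1}$ replaces $\rho^{-1/2}$. Our lower bound extends their idea of moving informed nodes away from a target. Rogozin et al. (2020) retain acceleration under rare changes, at a cost linear in their number. Metelev et al. (2024) retain it when one connected subgraph persists forever, by permanently discarding failed links. We discard links in the same way within short segments. Our network assumption is a spectral version of the interval connectivity of Kuhn et al. (2010).

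Compression on changing networks has been studied for particular operators, including quantization (Nedić et al., 2009) and sparsification (Chen et al., 2022). We are not aware of an earlier $\tilde O(\omega^{-1}\rho^{-1})$ consensus guarantee for general contractive compressors on arbitrary graph sequences.

## 3 Main results

We state the model, develop the two consensus algorithms, and then give the regret bounds. All proofs are in the appendix.

### 3.1 Assumptions

Let $n,T\ge2$. A bar denotes an average over the learners.

**Assumption 3.1.** The gossip matrices $A_1,\dots,A_T$ are fixed before the game. Each is symmetric, doubly stochastic and positive semidefinite. The set $[T]$ can be partitioned into at most $S+1$ intervals such that, on each interval $I$, the weights $\underline A_{ij}=\min_{t\in I}A_t(i,j)$ satisfy

$$\sum_{i<j}\underline A_{ij}(x_i-x_j)^2\ge\rho\sum_{i=1}^n(x_i-\bar x)^2\qquad\text{for all }x\in\mathbb R^n. \tag{2}$$

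We call $\underline A$ the *backbone* of $I$, and a boundary between two intervals a *switch*.

**Assumption 3.2.** The compressor $Q:\mathbb R^d\to\mathbb R^d$ satisfies $\mathbb E\|Q(v)-v\|^2\le(1-\omega)\|v\|^2$ for all $v$. Different evaluations of $Q$ use independent randomness.

**Assumption 3.3.** The set $\mathcal K$ is closed, convex and contained in the Euclidean ball of radius $R$ around the origin. Each $f_{t,i}$ is $G$-Lipschitz and $\alpha$-strongly convex, where $\alpha\ge0$. Learner $i$ observes a subgradient $\nabla f_{t,i}(x_i(t))$ of norm at most $G$. The losses may be chosen adaptively.

In round $t$, learner $i$ sees row $i$ of $A_t$ and chooses a vector $v$. A fresh evaluation of $Q(v)$ is then delivered to $i$ and to every $j$ with $A_t(i,j)>0$. Receivers know which neighbor sent each message. Learners may toss private coins and evaluate $Q$ privately. They know $n$, $T$, $\omega$, $\rho$, the constants in Assumption 3.3, and their own indices.

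**Remark.** The learners know neither the backbones nor the times of the switches, and they share no randomness. Links outside the backbone may change in every round. By (2), every $A_t$ has spectral gap at least $\rho$.

A consensus algorithm with inputs $z_1,\dots,z_n\in\mathbb R^d$ is *$(\varepsilon,\delta)$-accurate* if, with probability at least $1-\delta$, every output lies within $\varepsilon\max_j\|z_j\|$ of $\bar z$. We take $\varepsilon,\delta\in(0,1/2]$.

### 3.2 Consensus under arbitrary changes

We first show that the usual approach cannot work. Call a scheme *linear* if every vector that a learner compresses or outputs is a linear combination of its input and the messages it has sent or received. The scalar coefficients may depend on the learner, the round, all gossip matrices up to that round, and an independent random seed. They may not depend on the inputs or the messages. This class contains Choco-Gossip and its variants with per-neighbor copies, error feedback or momentum.

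**Theorem 3.4.** There is an absolute constant $\rho_0>0$ with the following property. Let $n$ be even, $\omega\le1/2$ and $1\le K\le\sqrt n/40$. For every linear scheme with $K$ rounds, there are a compressor satisfying Assumption 3.2, gossip matrices with gap at least $\rho_0$, and inputs of norm at most one, such that the output $y_i$ of some learner satisfies

$$\mathbb E\|y_i-\bar z\|^2\ge\frac1{8(1+24\omega K)}.$$

Our algorithm uses linear updates only to reach a constant relative accuracy. The following code turns that accuracy into exact agreement.

**Lemma 3.5.** There are absolute constants $b\in\mathbb N$ and $\kappa\in(0,1/32]$, and polynomial-time maps $\mathrm{Rnd}:\mathbb R^d\to\mathbb R^d$, $\mathrm{Enc}:\mathbb R^d\to\mathbb R^{bd}$ and $\mathrm{Dec}:\mathbb R^{bd}\to\mathbb R^d$, such that for all $y$:

1. $\|\mathrm{Rnd}(y)-y\|\le\|y\|/4$.
2. $\mathrm{Dec}(w)=\mathrm{Rnd}(y)$ whenever $\|w-\mathrm{Enc}(y)\|\le8\kappa\|\mathrm{Enc}(y)\|$.

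The linear part is Algorithm 1. Each sender privately simulates a repeated compression and broadcasts one randomly chosen step of it. A neighbor can interpret this message without having heard any earlier one. The parameters are

$$m=\left\lceil\frac4\omega\ln\frac{32\ln(2n/\kappa)}{\kappa\rho}\right\rceil,\qquad\gamma=\frac{\kappa^2}{64m},\qquad N=\left\lceil\frac{\ln(2n/\kappa)}{\gamma\rho}\right\rceil. \tag{3}$$

> **Algorithm 1: Diffuse**
>
> Learner $i$ holds $y_i\in\mathbb R^d$. In each of $N$ rounds $t$:
> 1. Draw $k$ uniformly from $[m]$ and set $e=y_i$.
> 2. Privately repeat $e\leftarrow e-Q(e)/2$ a total of $k-1$ times.
> 3. Broadcast $q_i=Q(e)$. For each message $q_j$ sent or received, set $\tilde y_j=(m/2)q_j$.
> 4. Update $y_i\leftarrow y_i+\gamma\sum_jA_t(i,j)(\tilde y_j-\tilde y_i)$.

For a random vector $y$, write $\|y\|_{L^2}=(\mathbb E\|y\|^2)^{1/2}$.

**Lemma 3.6.** Under Assumptions 3.1 and 3.2, Diffuse preserves $\bar y$ exactly. For possibly random inputs $y_i$, its outputs $y_i'$ satisfy

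$$\max_i\|y_i'-\bar y\|_{L^2}\le\kappa\max_i\|y_i\|_{L^2}.$$

The error in Lemma 3.6 is proportional to the size of the vectors, and not to their disagreement. Further progress therefore requires all learners to subtract exactly the same vector. Learner 1 proposes such a vector. Relaying it from neighbor to neighbor may fail, because no neighbor need hear enough messages to decode it. Algorithm 2 instead spreads the codeword with Diffuse, and decodes only after it has reached everyone.

> **Algorithm 2: Anchor-Gossip**
>
> Set $y_i=z_i$ and $r_i=0$. Repeat the following phase $\Gamma=\lceil\log_2(2/(\varepsilon\delta))\rceil$ times.
> 1. Run Diffuse on $(y_i)$. Learner 1 computes $c=\mathrm{Enc}(y_1)$.
> 2. Perform $\lceil8\ln(2n\Gamma/\delta)\rceil$ trials. In each trial:
>    - Set $w_1=nc$, and $w_i=0$ for $i\ne1$.
>    - Split each $w_i$ into $b$ pieces in $\mathbb R^d$, and run Diffuse $1+\lceil\log_2n\rceil$ times in succession on each piece.
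>    - Learner $i$ records $\mathrm{Dec}(w_i)$.
> 3. Let $v_i$ be the most frequent record of learner $i$ in this phase. Set $r_i\leftarrow r_i+v_i$ and $y_i\leftarrow y_i-v_i$.
>
> Learner $i$ outputs $r_i$.

**Theorem 3.7.** Under Assumptions 3.1 and 3.2, for any number of switches, Anchor-Gossip is $(\varepsilon,\delta)$-accurate. Its number of rounds is

$$O\left(\frac{\Gamma}{\omega\rho}\ln^4\frac{n\Gamma}{\rho\delta}\right).$$

**Remark.** For inputs in the unit ball, projecting the outputs onto that ball gives mean squared error at most $\varepsilon^2+4\delta$. On the instances of Theorem 3.4, Anchor-Gossip therefore reaches error $\varepsilon$ in $\omega^{-1}\mathrm{polylog}(n/\varepsilon)$ rounds.

### 3.3 Consensus under few switches

When switches are rare, we want an accelerated method. The difficulty is that a learner cannot tell whether a distant part of the network has changed. The method must therefore be stable under every pattern of link failures.

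We store one vector at each end of each link, and update these vectors only by reflections and swaps. This is a classical simulation of the quantum walk of Szegedy (2004). When a link fails, its swap is skipped, and the update is still an isometry.

To *announce* a vector $z$, a learner starts from $\hat z=0$. In each of $m'$ rounds, it broadcasts $q=Q(z-\hat z)$ and adds $q$ to $\hat z$. Any neighbor that is present throughout obtains the same $\hat z$. For a budget of $s$ switches, set

$$h=\left\lceil(\rho(s+1))^{-1/2}\right\rceil,\qquad \mu=2\rho h^2,\qquad P=s+\left\lceil(s+1)\ln\frac{4n}{\varepsilon^2}\right\rceil,$$

$$N'=P(h+1),\qquad \zeta=\frac{\varepsilon}{8N'\sqrt n},\qquad m'=\left\lceil\frac1\omega\ln\frac{nN'}{\zeta^2\delta}\right\rceil.$$

> **Algorithm 3: Wave-Gossip**
>
> Repeat the following segment $P$ times, and then output $z_i$. Within a segment, $A$ denotes the gossip matrix of its first round. A link is *alive* if it has been present in every round of the segment so far.
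> 1. Announce $z_i$. Set $u^0_{ij}=\hat z_i$ for all $j$ with $A_{ij}>0$, including $j=i$. Write $z_i^k=\sum_jA_{ij}u_{ij}^k$.
> 2. For $k=0,\dots,h-1$, announce $z_i^k$, and then set
> $$u_{ij}^{k+1}=\begin{cases}2\hat z_j^k-u_{ji}^k&\text{if }j\ne i\text{ and }\{i,j\}\text{ is alive},\\ 2\hat z_i^k-u_{ij}^k&\text{otherwise}.\end{cases}$$
> 3. Compute $a_i=\frac1{2h}\sum_{k=0}^{h-1}(z_i^k+z_i^{k+1})$, and set $z_i\leftarrow(z_i^h+\mu a_i)/(1+\mu)$.

By induction, both endpoints of an alive link know both $u^k_{ij}$ and $u^k_{ji}$. Hence step 2 needs only the announcements.

**Theorem 3.8.** Let $s\ge0$ be an integer with $s+1\le1/\rho$. Under Assumptions 3.1 and 3.2, Wave-Gossip is $(\varepsilon,\delta)$-accurate whenever at most $s$ switches occur during its run. Its number of rounds is

$$O\left(\frac1\omega\sqrt{\frac{s+1}\rho}\,\ln^2\frac{n}{\rho\varepsilon\delta}\right).$$

### 3.4 Algorithm for D-OCO

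Following Zhou et al. (2026), we apply consensus to the dual variables of FTRL. Define

$$g_i(t)=\nabla f_{t,i}(x_i(t))-\alpha x_i(t),\qquad B=G+\alpha R,\qquad \bar z(t)=\frac1n\sum_{j=1}^n\sum_{t'<t}g_j(t').$$

Switches may arrive in bursts, so we run consensus at several block lengths at once. Let $J=\lceil\frac12\log_2(1/\rho)\rceil$. Level $k<J$ uses Wave-Gossip with $s=4^k-1$, and level $J$ uses Anchor-Gossip. All levels use $\varepsilon=1/T$ and $\delta=1/T^2$.

By Theorems 3.7 and 3.8, there is an integer $\tau=\tilde O(\omega^{-1}\rho^{-1/2})$ such that level $k$ needs at most $2^k\tau$ rounds. Set $L_k=2^k(J+1)\tau$.

Short blocks give fresh estimates that may be wrong, and a learner does not know which ones are wrong. We combine the estimates by successive projections, in the spirit of Lepski (1990).

> **Algorithm 4: Multiscale FTRL**
>
> *Communication.* Level $k\in\{0,\dots,J\}$ uses the rounds $t\equiv k\pmod{J+1}$ and divides time into blocks of length $L_k$. In a block starting at round $t_0$, it runs its consensus algorithm on the inputs $\sum_{t<t_0}g_i(t)$. Let $w_{i,k}(t)$ be the output of learner $i$ from the block preceding the one that contains $t$. In the first block, $w_{i,k}(t)=0$.
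>
> *Decision of learner $i$ in round $t$.*
> 1. Set $z=w_{i,0}(t)$.
> 2. For $k=1,\dots,J$, project $z$ onto the ball with center $w_{i,k}(t)$ and radius $2BL_k$.
> 3. Play $x_i(t)=\Pi_{\mathcal K}(-z/\lambda_t)$, where $\lambda_t=\lambda+\alpha(t-1)$.

**Theorem 3.9.** Under Assumptions 3.1–3.3, Algorithm 4 has the following guarantees for every learner $i$.

(a) Let $\alpha=0$ and $\Sigma=\min\{4L_0T+8JL_0^2S,\ 8L_0T/\sqrt\rho\}$. With $\lambda=G\sqrt{10\Sigma}/R$,

$$\mathbb E[R_{T,i}]\le nGR\left(\sqrt{10\Sigma}+4\right)=\tilde O\left(nGR\sqrt\Phi\right).$$

(b) Let $\alpha>0$. With $\lambda=\alpha$,

$$\mathbb E[R_{T,i}]=\tilde O\left(nB^2\tau_S/\alpha\right).$$

**Remark.** The bound $S$ is used only to tune $\lambda$ in part (a). All computations other than $Q$ and $\Pi_{\mathcal K}$ take polynomial time. On a fixed network, the bounds of Yang et al. (2026b) have fewer factors of $\log T$ than ours.

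### 3.5 Lower bounds

**Theorem 3.10.** Let $\ell=3\ln(nT)+8$ and $1/n\le\rho\le(36\ell)^{-2}$. Let $\mathcal K$ be the ball of radius $R$. Let $Q(v)=v$ with probability $\omega$, and $Q(v)=0$ otherwise. For every $S\ge0$ and every algorithm, each statement below holds on some network satisfying Assumption 3.1.

(a) There are $G$-Lipschitz linear losses with

$$\mathbb E[R_{T,n}]=\Omega\left(nGR\min\left\{T,\sqrt{\Phi/\ell}\right\}\right).$$

(b) There are $\alpha$-strongly convex losses with $G=2\alpha R$ and

$$\mathbb E[R_{T,n}]=\Omega\left(\frac{nG^2}{\alpha}\min\{T,\tau_S/\ell\}\right).$$

(c) Any $(1/5,1/4)$-accurate consensus algorithm needs $\Omega(\min\{T,\tau_S/\ell\})$ rounds.

**Remark.** The losses in Theorem 3.10 are fixed in advance. The bounds hold even if the learners share randomness and know the whole graph sequence. They establish optimality over the class of compressors in Assumption 3.2. A particular compressor may allow smaller regret.

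## 4 Conclusion and future work

We have characterized how compression and network changes jointly affect D-OCO and average consensus. For convex losses, each switch adds about $\omega^{-2}\rho^{-1}$ to the square of the normalized regret $R_{T,i}/(nGR)$. This continues until switches occur every $1/\omega$ rounds, and further changes then cost nothing.

Several questions remain. Lemma 3.6 uses the fact that the graph sequence is fixed in advance, and we do not know whether the same rate is possible when the graphs react to the learners. Our lower bounds do not cover $\rho<1/n$ or $\rho>(36\ell)^{-2}$. It would also be useful to remove the extra logarithms and the special role of learner 1.

## A Proof of Theorem 3.4

Fix a 3-regular expander on $n$ vertices with adjacency matrix $E$. The matrix $(I+E/3)/2$ has gap at least an absolute constant $\rho_0$. In each round, relabel the vertices by an independent uniform permutation. Write $j\sim_ti$ if $j\neq i$ is a neighbor of $i$ in round $t$.

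Give half of the learners the input $0$, and the other half a common unit vector. All vectors in the scheme are multiples of that vector, so we treat them as scalars. The target is $1/2$.

Let $v_{j,t}$ be the value that learner $j$ compresses in round $t$. Take $q_{j,t}=\chi_{j,t}v_{j,t}$, where the $\chi_{j,t}$ are independent Bernoulli variables with mean $\omega$.

**Step 1: Orthogonal noises.** Fix the graphs and the seed, and work in the space $L^2$ of functions of the coins $\chi$. The noises $\nu_{j,t}=(\chi_{j,t}-\omega)v_{j,t}$ are orthogonal to each other and to the constants. Let a hat denote normalization in $L^2$, and omit pairs with $v_{j,t}=0$ in $L^2$. Direct calculation gives

$$\langle\hat q_{j,t},\hat\nu_{j,t}\rangle=\sqrt{1-\omega},\qquad|\langle\hat q_{j,t},1\rangle|\le\sqrt\omega.$$

For distinct pairs, $\langle\hat q_{j',t'},\hat\nu_{j,t}\rangle$ equals zero if $t'\le t$, and equals $\sqrt\omega\langle\hat v_{j',t'},\hat\nu_{j,t}\rangle$ if $t'>t$.

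**Step 2: Later neighbors know little about earlier noise.** Define

$$X_i=\sum_{t<t'}\ \sum_{j\sim_ti}\ \sum_{j'\sim_{t'}i}\langle\hat q_{j',t'},\hat\nu_{j,t}\rangle^2.$$

Let $\Pi_{j',t'}$ be the projection onto the span of the input of $j'$ and the messages it sent or received before round $t'$. This span contains $v_{j',t'}$ and has dimension at most $4K$. Thus each summand is at most $\|\Pi_{j',t'}\hat\nu_{j,t}\|^2$, and orthonormality gives

$$\sum_{t<t'}\sum_j\|\Pi_{j',t'}\hat\nu_{j,t}\|^2\le4K.$$

These projections and noises are determined by the seed and the graphs before round $t'$. Given those, $j'\sim_{t'}i$ has probability at most $3/(n-1)\le4/n$. Each pair $(j,t)$ has three receivers. Summing over $t'$ and $j'$, we get

$$\mathbb E\sum_iX_i\le K\cdot n\cdot\frac4n\cdot3\cdot4K=48K^2.$$

Choose $i$ uniformly among the learners with input zero. Then $\mathbb EX_i\le96K^2/n\le1/16$, so $X_i\le1/8$ with probability at least $1/2$.

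**Step 3: A direction that the learner cannot reach.** Suppose that $X_i\le1/8$. Index the at most $3K$ messages that $i$ receives from others by $a$, and let $M_{aa'}=\langle\hat q_a,\hat\nu_{a'}\rangle$. Then $\|M-\sqrt{1-\omega}\,I\|_F^2\le1/8$, so all singular values of $M$ are at least $1/\sqrt8$.

Solve $Mc=(\langle\hat q_a,1\rangle)_a$ and put $W=1-\sum_ac_a\hat\nu_a$. We have $\|c\|^2\le24\omega K$, and $W$ is orthogonal to all these messages.

Since $q_{i,t}=\omega v_{i,t}+\nu_{i,t}$, induction on $t$ shows that $W$ is also orthogonal to the messages sent by $i$. It is therefore orthogonal to the output $y_i$. Hence $|\langle W,y_i-1/2\rangle|=1/2$, and

$$\|y_i-1/2\|_{L^2}^2\ge\frac1{4\|W\|^2}\ge\frac1{4(1+24\omega K)}.$$

Averaging over $i$, the graphs and the seed loses a factor of two. Some fixed learner and graph sequence attain at least this average. ∎

## B Proofs of Lemmas 3.5 and 3.6 and Theorem 3.7

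### B.1 Proof of Lemma 3.5

We use asymptotically good binary codes (Justesen, 1972). After padding, there are absolute constants $b$ and $\theta>0$ such that $7d$ bits can be encoded into $bd$ bits and recovered from up to $\theta bd$ errors, in polynomial time. Set $8\kappa=\min\{1/4,\sqrt\theta\}$.

All three maps send zero to zero. For $y\ne0$, choose the integer $k$ with $2^k\le\|y\|<2^{k+1}$. Obtain $\mathrm{Rnd}(y)$ by rounding each coordinate to the nearest multiple of $2^k/(2\sqrt d)$. The error is at most $2^k/4\le\|y\|/4$.

The absolute values of the resulting $d$ integers sum to at most $4d+d/2$. Writing each in unary, with a sign bit and a terminator, takes at most $7d$ bits. Encode these bits as $\sigma\in\{\pm1\}^{bd}$, and put $\mathrm{Enc}(y)=2^k\sigma$.

Suppose that $\|w-\mathrm{Enc}(y)\|\le8\kappa\|\mathrm{Enc}(y)\|$. Then $\|w\|/\sqrt{bd}\in[\frac34\,2^k,\frac54\,2^k]$, which determines $k$. Each coordinate with a wrong sign contributes at least $4^k$ to the squared error. So at most $(8\kappa)^2bd\le\theta bd$ signs are wrong, and decoding recovers $\mathrm{Rnd}(y)$. ∎

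### B.2 Proof of Lemma 3.6

The average is preserved because $A_t$ is symmetric.

**Step 1: One message.** Fix $y$. Let $e_0=y$, $q^{(k)}=Q(e_{k-1})$ and $e_k=e_{k-1}-q^{(k)}/2$. The identity

$$\|e-q/2\|^2=\tfrac12\|e\|^2+\tfrac12\|e-q\|^2-\tfrac14\|q\|^2$$

and Assumption 3.2 give

$$\mathbb E\|e_k\|^2\le(1-\omega/2)\,\mathbb E\|e_{k-1}\|^2-\tfrac14\mathbb E\|q^{(k)}\|^2.$$

Therefore $\mathbb E\|e_m\|^2\le e^{-\omega m/2}\|y\|^2$ and $\frac14\sum_k\mathbb E\|q^{(k)}\|^2\le\|y\|^2$.

The vector $\tilde y$ is distributed as $(m/2)q^{(k)}$ with $k$ uniform, so its mean is $y-\mathbb Ee_m$. With $\beta=e^{-\omega m/4}$, we obtain

$$\|\mathbb E\tilde y-y\|\le\beta\|y\|,\qquad\mathbb E\|\tilde y\|^2\le m\|y\|^2. \tag{4}$$

**Step 2: Decomposition.** Number the rounds $0,\dots,N-1$, and stack the local vectors as the rows of $Y_t$. Put $\mathcal L_t=I-A_t$ and $W_t=I-\gamma\mathcal L_t$. Then $0\preceq\mathcal L_t\preceq I$, and $W_t$ is doubly stochastic.

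Write $\tilde Y_t=Y_t+D_t+\Xi_t$, where $D_t$ is the conditional bias. Given the past, the rows of $\Xi_t$ are independent and have mean zero. The update is

$$Y_{t+1}=W_tY_t-\gamma\mathcal L_tD_t-\gamma\mathcal L_t\Xi_t.$$

Accordingly, write $Y_t=X_t+E_t+M_t$. Here $X_t=W_{t-1}\cdots W_0Y_0$, and $E_t$ and $M_t$ collect the terms in $D$ and $\Xi$ respectively. Define

$$V_0=\max_i\|(Y_0)_i\|_{L^2},\qquad V=\max_{i,\,t\le N}\|(Y_t)_i\|_{L^2}.$$

We may assume that $V_0$ is finite, and then $V$ is finite by (4).

Each row of $X_t$ has $L^2$ norm at most $V_0$. The spectral gap and (3) give

$$\|(X_N)_i-\bar y\|_{L^2}\le e^{-\gamma\rho N}\sqrt n\,V_0\le\kappa V_0/2. \tag{5}$$

The absolute row sums of $\mathcal L_t$ are at most $2$, and $\gamma N\le2\ln(2n/\kappa)/\rho$. So (3) and (4) give

$$\|(E_t)_i\|_{L^2}\le2\gamma N\beta V\le\kappa V/8. \tag{6}$$

**Step 3: The noise does not accumulate.** Fix $i$ and $t$. Let $p_t$ be the $i$-th standard basis vector, and set $p_u=W_up_{u+1}$ for $u<t$. These vectors are deterministic, because the graphs are fixed in advance. The rows of all the $\Xi_u$ are orthogonal in $L^2$ and have second moments at most $mV^2$. Hence

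$$\mathbb E\|(M_t)_i\|^2\le\gamma^2mV^2\sum_{u<t}\|\mathcal L_up_{u+1}\|^2.$$

Since $\mathcal L_u^2\preceq\mathcal L_u$ and $\gamma\le1$,

$$\|p_{u+1}\|^2-\|p_u\|^2=2\gamma\,p_{u+1}^\top\mathcal L_up_{u+1}-\gamma^2\|\mathcal L_up_{u+1}\|^2\ge\gamma\|\mathcal L_up_{u+1}\|^2.$$

The left sides sum to at most one. Thus

$$\|(M_t)_i\|_{L^2}\le\sqrt{\gamma m}\,V=\kappa V/8. \tag{7}$$

By (6) and (7), $V\le V_0+\kappa V/4$, so $V\le2V_0$. Adding (5), (6) and (7) proves the lemma. ∎

### B.3 Proof of Theorem 3.7

**Step 1: Exact agreement.** Condition on the codeword $c$, and consider one of its pieces $c'\in\mathbb R^d$ in one trial. The average of the corresponding local vectors is always $c'$. Let $D_k$ be their largest $L^2$ distance from $c'$ after $k$ runs of Diffuse. Then $D_0\le n\|c'\|$, and Lemma 3.6 gives $D_{k+1}\le\kappa(D_k+\|c'\|)$. For $k=1+\lceil\log_2n\rceil$,

$$D_k\le\left(n\kappa^k+\frac\kappa{1-\kappa}\right)\|c'\|\le3\kappa\|c'\|.$$

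Summing over the pieces gives $\mathbb E\|w_i-c\|^2\le9\kappa^2\|c\|^2$. By Markov's inequality and Lemma 3.5, a record differs from $\mathrm{Rnd}(y_1)$ with probability at most $9/64<1/4$. If $c=0$, the record is correct almost surely.

Given $c$, the trials are independent. Hoeffding's inequality bounds the probability that $v_i\ne\mathrm{Rnd}(y_1)$ by $\delta/(2n\Gamma)$. So with probability at least $1-\delta/2$, the algorithm coincides with the ideal process in which $v_i=\mathrm{Rnd}(y_1)$ always holds.

**Step 2: Contraction of the ideal process.** In this process, all $r_i$ equal a common vector $r$, and $r+\bar y=\bar z$. Let $V=\max_i\|y_i\|_{L^2}$ at the start of a phase. After its first step,

$$\|y_i-\mathrm{Rnd}(y_1)\|_{L^2}\le\|y_i-y_1\|_{L^2}+\tfrac14\|y_1\|_{L^2}\le\left(2\kappa+\frac{1+\kappa}4\right)V\le\frac V2.$$

After $\Gamma$ phases,

$$\|r-\bar z\|_{L^2}=\|\bar y\|_{L^2}\le\frac{\varepsilon\delta}2\max_j\|z_j\|.$$

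Markov's inequality and Step 1 give the claimed accuracy.

Finally, the algorithm runs Diffuse $O(\Gamma\ln(n\Gamma/\delta)\ln n)$ times. Each run takes $N=O(\omega^{-1}\rho^{-1}\ln^2(n/\rho))$ rounds. ∎

## C Proof of Theorem 3.8

We first suppose that announcements are exact. For one segment, define

$$\|u\|_A^2=\sum_{i,j}A_{ij}\|u_{ij}\|^2,\qquad o_{ij}^k=u_{ij}^k-z_i^k.$$

Then $\sum_jA_{ij}o^k_{ij}=0$, so $\|u^k\|_A^2=\|z^k\|_F^2+\|o^k\|_A^2$. Also $o^0=0$.

**Step 1: No segment increases the disagreement.** An update first replaces $z_i^k+o_{ij}^k$ by $z_i^k-o_{ij}^k$. It then exchanges the entries $(i,j)$ and $(j,i)$ on alive links. Both operations preserve $\|u\|_A$ and $\sum_{i,j}A_{ij}u_{ij}$, and both fix constant arrays. Hence all $z^k$ have the same average, and

$$\|z^k\|_F^2+\|o^k\|_A^2=\|z^0\|_F^2. \tag{8}$$

After subtracting a constant, we may take this average to be zero. The output $z^+$ of the segment is a convex combination of the $z^k$, so $\|z^+\|_F\le\|z^0\|_F$.

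**Step 2: A segment without a switch contracts.** Every backbone link $\{i,j\}$ stays alive. It therefore satisfies

$$z_i^{k+1}+o_{ij}^{k+1}=z_j^k-o_{ji}^k,$$

together with the same equation with $i$ and $j$ exchanged. Put $\phi_{ij}^k=o_{ij}^k-o_{ji}^k$. Subtracting the two equations gives

$$\phi_{ij}^{k+1}-\phi_{ij}^k=-(z_i^k-z_j^k)-(z_i^{k+1}-z_j^{k+1}).$$

Summing over $k$ yields $\phi_{ij}^h=-2h(a_i-a_j)$. Apply (2) to each coordinate of $a$, and use $\underline A_{ij}\le A_{ij}$:

$$4h^2\rho\|a\|_F^2\le\sum_{i<j}\underline A_{ij}\|\phi_{ij}^h\|^2\le2\|o^h\|_A^2.$$

With (8), this gives $\|z^h\|_F^2+\mu\|a\|_F^2\le\|z^0\|_F^2$. By convexity,

$$\|z^+\|_F^2\le\frac{\|z^h\|_F^2+\mu\|a\|_F^2}{1+\mu}\le\frac{\|z^0\|_F^2}{1+\mu}.$$

Since $\mu\ge2/(s+1)$, we have $\ln(1+\mu)\ge1/(s+1)$. At least $P-s$ segments contain no switch, so the squared disagreement shrinks by a factor of at least $4n/\varepsilon^2$. With $Z=\max_j\|z_j\|$ for the original inputs, every output is within $\varepsilon Z/2$ of $\bar z$.

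**Step 3: Compression errors.** Assumption 3.2 gives $\mathbb E\|\hat z-z\|^2\le(1-\omega)^{m'}\|z\|^2$ for each announcement, conditionally on its past. There are $nN'$ announcements. By Markov's inequality and a union bound, all of them satisfy $\|\hat z-z\|\le\zeta\|z\|$ with probability at least $1-\delta$.

Compare the actual run with the exact run on the same graphs. All exact operations are linear and nonexpansive, so the exact states have norm at most $\sqrt nZ$. If all earlier states of the two runs differ by at most $e$, the next step of announcements raises this bound to at most $e+2\zeta(\sqrt nZ+e)$. Taking convex combinations does not raise it. The final difference is therefore at most

$$\left((1+2\zeta)^{N'}-1\right)\sqrt nZ\le4N'\zeta\sqrt nZ=\varepsilon Z/2.$$

This proves the accuracy claim. The run takes $N'm'$ rounds. Since $h\le2(\rho(s+1))^{-1/2}$, this is within the stated bound. ∎

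## D Proof of Theorem 3.9

For $k<J$, call a block of level $k$ *bad* if it contains at least $4^k$ switches. All other blocks, including those of level $J$, are *good*. Level $k$ has at most $S/4^k$ bad blocks.

There are at most $2T$ complete blocks over all levels. Each consensus run uses fresh randomness, and its inputs are fixed when it starts and have norm at most $BT$. So with probability at least $1-2/T$, every output from a good block has error at most $B$. The complementary event contributes at most $(2/T)\cdot2nGRT=4nGR$ to the expected regret. We now work on the first event.

**Step 1: The error of the dual variables.** Say that level $k$ is *valid* at time $t$ if its preceding block is good or does not exist. The vector $\bar z(t)$ moves by at most $B$ per round, so a valid level satisfies

$$\|w_{i,k}(t)-\bar z(t)\|\le B+(2L_k-1)B=2BL_k.$$

Let $k(t)$ be the smallest $k$ such that levels $k,\dots,J$ are all valid. After level $k(t)$ is processed, $z$ and $\bar z(t)$ lie in a common ball of radius $2BL_{k(t)}$. Every later ball contains $\bar z(t)$, so later projections do not increase their distance. The final $z$ therefore satisfies

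$$\|z-\bar z(t)\|\le B\Delta_t,\qquad\text{where }\Delta_t=4L_{k(t)}.$$

If $k(t)=k+1$, then the preceding block of level $k$ is bad. This happens in at most $L_kS/4^k$ rounds, and only if $4^k\le S$. Together with $2^J\le2/\sqrt\rho$, this gives

$$\sum_t\Delta_t\le4L_0T+\sum_{k<J}\frac{8L_k^2S}{4^k}=4L_0T+8JL_0^2S,$$

$$\Delta_t\le8L_0\min\left\{\sqrt{S+1},\rho^{-1/2}\right\}. \tag{9}$$

In particular, $\sum_t\Delta_t\le\Sigma$.

**Step 2: FTRL with inexact dual variables.** This step follows the usual analysis (Wan et al., 2024; Zhou et al., 2026). Let

$$\psi_{t,j}(x)=\langle g_j(t),x\rangle+\frac\alpha2\|x\|^2,\qquad\psi_t=\frac1n\sum_j\psi_{t,j}.$$

The point $x^\circ(t)=\Pi_{\mathcal K}(-\bar z(t)/\lambda_t)$ minimizes $\frac\lambda2\|x\|^2+\sum_{t'<t}\psi_{t'}(x)$ over $\mathcal K$. This objective is $\lambda_t$-strongly convex, and $\psi_t$ is $2B$-Lipschitz on $\mathcal K$. Since projection is nonexpansive, we have

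$$\|x_j(t)-x^\circ(t)\|\le\frac{B\Delta_t}{\lambda_t},\qquad\|x^\circ(t)-x^\circ(t+1)\|\le\frac{2B}{\lambda_t}. \tag{10}$$

For any $x\in\mathcal K$,

$$\psi_{t,j}(x_j(t))-\psi_{t,j}(x)=\langle\nabla f_{t,j}(x_j(t)),x_j(t)-x\rangle-\frac\alpha2\|x_j(t)-x\|^2.$$

This quantity is at least $f_{t,j}(x_j(t))-f_{t,j}(x)$ and at most $G\|x_j(t)-x\|$. Use the first bound at $x$ and the second at $x^\circ(t+1)$ to obtain

$$\begin{aligned}f_{t,j}(x_i(t))-f_{t,j}(x)\le{}&G\|x_i(t)-x_j(t)\|+G\|x_j(t)-x^\circ(t+1)\|\\&+\psi_{t,j}(x^\circ(t+1))-\psi_{t,j}(x).\end{aligned}$$

The be-the-leader inequality gives $\sum_t[\psi_t(x^\circ(t+1))-\psi_t(x)]\le\lambda R^2/2$. Summing over $t$ and $j$, and using (10) and $\Delta_t\ge1$, we get

$$R_{T,i}\le\frac{n\lambda R^2}2+5nGB\sum_{t=1}^T\frac{\Delta_t}{\lambda_t}.$$

For (a), substitute $B=G$, $\lambda_t=\lambda$ and $\sum_t\Delta_t\le\Sigma$. Since $L_0=\tilde O(\omega^{-1}\rho^{-1/2})$, we have $\Sigma=\tilde O(\Phi)$.

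For (b), substitute $\lambda_t=\alpha t$, and note that $\Delta_t=\tilde O(\tau_S)$ by (9). ∎

## E Proof of Theorem 3.10

Let $P_{\max}=\lfloor1/(\rho(36\ell)^2)\rfloor\ge1$. For an integer $P\in[1,P_{\max}]$, set

$$h=\left\lfloor\frac1{18\sqrt{\rho P}}\right\rfloor,\qquad w=\lceil80\rho hn\rceil,\qquad H=\left\lfloor\frac h{8\omega}\right\rfloor,\qquad L=PH.$$

Then $h\ge\ell$ and $L=\Omega(\omega^{-1}\sqrt{P/\rho})$. Since $\rho n\ge1$, we have $w\le81\rho hn$, and hence $Pwh\le n/4$. Let $U=\{1,\dots,\lceil n/4\rceil\}$.

**Step 1: The graphs.** For $p=0,\dots,P-1$, graph $p$ has three parts.

- The first $|U|+pwh$ learners form the left clique.
- The next $wh$ learners form $w$ disjoint paths with $h$ vertices each.
- The remaining learners, including learner $n$, form the right clique.

Both cliques have at least $n/4$ vertices. Join the two ends of each path to the two cliques, using distinct clique vertices for distinct paths. Give clique edges weight $1/(4n)$ and all other edges weight $1/4$, and put the remaining weight on the diagonal. Off-diagonal row sums are at most $1/2$, so the matrix is doubly stochastic and positive semidefinite.

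To bound the gap, fix $x\in\mathbb R^n$ and let $\mathcal E=\sum_{i<j}A_{ij}(x_i-x_j)^2$. Let $\mu_1,\mu_2$ be the means of $x$ on the two cliques. Let $V$ be the sum of squared deviations from these means within the cliques, and let $D$ be the sum of squared differences over the other edges. Then $V+D\le16\mathcal E$.

For each path, consider the chain of values that runs from $\mu_1$ to $\mu_2$ through the path and its two attachment vertices. It has $h+3$ increments. Over all paths, the squared increments sum to at most $V+D$. Applying Cauchy–Schwarz along each chain gives

$$(\mu_1-\mu_2)^2\le\frac{16(h+3)\mathcal E}w,\qquad\sum_{i\text{ on a path}}(x_i-\mu_1)^2\le16h(h+3)\mathcal E.$$

Using $3\le h\le n/w$, we obtain

$$\sum_i(x_i-\bar x)^2\le\sum_i(x_i-\mu_1)^2\le16\mathcal E\left(1+(h+3)\left(\frac nw+h\right)\right)\le\frac{80hn}w\,\mathcal E\le\frac{\mathcal E}\rho.$$

So every graph has gap at least $\rho$.

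**Step 2: Information does not arrive.** A *block* consists of $P$ phases of $H$ rounds, where phase $p$ uses graph $p$. A broadcast *succeeds* if its compressor coin selects $Q(v)=v$.

Let $F$ be the event that, in some phase, the $h$ vertices of some path succeed from left to right at strictly increasing times. This event depends only on the compressor coins. There are at most $T$ phases, each with at most $n$ paths, so

$$\Pr(F)\le nT\binom Hh\omega^h\le nT(e/8)^h\le nTe^{-h}\le e^{-8}T^{-2}.$$

Suppose that a random sign is revealed only to $U$ during a block. Fix all compressor coins and all randomness of the learners, and assume that $F$ does not occur. A failed broadcast equals zero regardless of its input, so dependence on the sign spreads only through successful broadcasts.

By induction on $p$, this dependence is confined to the left clique at the start of phase $p$. Indeed, it cannot reach the right clique during that phase, and the next left clique absorbs all the current paths. Hence the behavior of learner $n$ throughout the block does not depend on the sign.

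**Step 3: Convex losses.** Run $K$ blocks, truncated at time $T$, and let $T_1,T_2,\dots$ be their lengths. In block $k$, give the learners in $U$ the loss $\sigma_kG\langle e_1,x\rangle$, where $e_1$ is a fixed unit vector and the $\sigma_k$ are independent uniform signs. All other losses are zero. After the last block, keep the graph fixed.

By Step 2, the expected global loss of learner $n$ is at least $-|U|GRT\Pr(F)$. By Khintchine's inequality, the expected loss of the best fixed decision is at most $-|U|GR(\sum_kT_k^2/2)^{1/2}$. So some fixed choice of signs gives

$$\mathbb E[R_{T,n}]\ge\frac{nGR}8\Big(\sum_kT_k^2\Big)^{1/2},\qquad\text{where}\quad\sum_kT_k^2\ge\frac12\min\{T^2,TL,KL^2\}. \tag{11}$$

We apply (11) twice.

First take $P=1$ and $K=T$. The graph never changes, and the minimum in (11) is

$$\Omega\left(\min\left\{T^2,\frac T{\omega\sqrt\rho}\right\}\right).$$

Next take $P=\min\{S+1,P_{\max}\}$ and $K=\lfloor(S+1)/P\rfloor$. There are at most $KP-1\le S$ switches, and $KL^2=\Omega((S+1)/(\omega^2\rho))$. If $P=P_{\max}$, then $TL=\Omega(T/(\omega\rho\ell))$. Otherwise $K=1$, and the term $TL$ can be dropped because $TL\ge\min\{T^2,L^2\}$. In both cases the minimum is

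$$\Omega\left(\min\left\{T^2,\frac{\min\{S,\omega T\}}{\omega^2\rho\,\ell}\right\}\right).$$

The larger of the two resulting bounds proves (a).

**Step 4: Strongly convex losses and consensus.** Use one block with $P=\min\{S+1,P_{\max}\}$, and keep the graph fixed afterwards. Then $L=\Omega(\tau_S/\ell)$. Let $\sigma$ be a uniform sign.

For (b), use in every round the losses

$$f_{t,j}(x)=\frac\alpha2\big\|x-\sigma R\,\mathbf 1[j\in U]\,e_1\big\|^2.$$

They are $2\alpha R$-Lipschitz on $\mathcal K$. The regret of learner $n$ in round $t$ is $\frac{n\alpha}2\|x_n(t)-x^*\|^2\ge0$, where $x^*=\sigma R(|U|/n)e_1$. Outside $F$, the decision $x_n(t)$ is independent of $\sigma$ for $t\le L$. Each such round therefore has conditional expected regret at least $n\alpha R^2/32$. This proves (b).

For (c), take the inputs $z_j=\sigma\mathbf 1[j\in U]e_1$. The two possible averages are at distance at least $1/2$. Outside $F$, an output produced by learner $n$ within $\min\{T,L\}$ rounds is independent of $\sigma$. For one of the two signs, its error is therefore at least $1/4$ with probability at least $(1-\Pr(F))/2>1/4$. ∎
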